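# Exact Proximal Mapping Computation for Low-Rank Inducing Norms under Polymatroid Rank Constraints

Claude

*Autonomous unpublished manuscript*

A low-rank inducing norm is the convex envelope of a unitarily invariant norm restricted to matrices of bounded rank. For one bound $r$ on a matrix with $n$ singular values, Grussler and Giselsson evaluate the proximal mapping by a nested binary search through $O(\log r\log(n-r))$ simpler, reduced problems.

This work extends their theorem to any number of matrices whose ranks obey an arbitrary system of polymatroid constraints. This covers individual bounds, shared and nested budgets, and matroid sparsity. We show that the data and the constraints condense into $r$ piecewise affine curves that do not depend on the norm, where $r$ is the largest feasible total rank. The proximal mapping is then obtained exactly from $O(r\min\{r,\sqrt n\}\log^2n)$ reduced problems. For $p$ separately constrained matrices with $N$ singular values each, $O(p\min\{p,\sqrt N\}\log^2N)$ problems suffice and $p\log_3N$ can be necessary. In the original setting, $\lfloor\log_2n\rfloor+1$ problems suffice.

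## 1 Introduction

### Background

Many models carry several rank constraints at once. Each of the matrices $X_1,\dots,X_p$ may have its own bound, while groups of them share a budget. Such requirements take the form

$$\mathcal R:=\Big\{X=(X_1,\dots,X_p):\ \sum_{j\in A}\operatorname{rank}X_j\le\rho(A)\ \text{ for all }A\subset\{1,\dots,p\}\Big\},\tag{1}$$

where $\rho$ is an integer polymatroid function. With $1\times1$ matrices, (1) says that the support of a vector is independent in a matroid. Examples are two nonzeros in every group of four, or an edge set without cycles.

Given a unitarily invariant norm $\|\cdot\|_g$ of $\operatorname{diag}(X_1,\dots,X_p)$, the associated convex regularizer is

$$\|\cdot\|_{g,\rho*}:=(\|\cdot\|_g+\chi_{\mathcal R})^{**}.\tag{2}$$

For $p=1$ these are the low-rank inducing norms of [11].

### Problem

Splitting methods require the proximal mapping of (2), that of an increasing convex function of (2), or the projection onto its epigraph. For $p=1$, Grussler and Giselsson [12, Theorem 1] treat all three tasks for every $g$. They search for two integers $(t,s)$ that delimit a block of equal singular values. Each trial is a *reduced problem*, a weighted proximal problem that no longer contains the rank constraint.

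Nesting one such search per constraint would take a number of trials exponential in $p$. With overlapping constraints, the blocks are not even intervals of a known ordering. We ask whether an exact method still exists whose number of reduced problems is polynomial and independent of the data.

### Contribution

We give such a method for every $\rho$ and every absolutely symmetric convex function. Theorem 1 replaces all constraints by $r$ scalar curves. Theorem 2 locates the solution on these curves, and Theorem 3 gives a lower bound. The resulting numbers of reduced problems are as follows.

| Constraints | In [12] | This work |
|---|---|---|
| arbitrary polymatroid | not covered | $O(r\min\{r,\sqrt n\}\log^2n)$ |
| same, Frobenius or spectral norm | not covered | $O(\log n)$ |
| $p$ separate bounds, sizes at most $N$ | not covered | $O(p\min\{p,\sqrt N\}\log^2N)$ |
| same, fixed $N\ge2$ | not covered | $\Theta(p)$ |
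| one bound | $O(\log r\log(n-r))$ | $\lfloor\log_2n\rfloor+1$, optimal order in $n$ |

Other fast methods concern one cardinality constraint and particular functions. They include scalar searches for the squared $k$-support norm [3, 17], linear-time projection of sorted data for the top-$k$ sum [20], a sort-free alternative [19], and isotonic regression for top-$k$ Huber sums [16]. Convex hulls of general symmetric norm balls under one such constraint are described in [13].

For matroids and $g=\ell_\infty$, the dual of (2) is a Lovász extension, whose proximal mapping is treated by Bach [1, 2]. For $g=\ell_q$, the vector case of (2) belongs to the family of Obozinski and Bach [18], who give a proximal algorithm for its members with submodular penalties and $q=2$. These methods rely on the separability of $\ell_q$. We know of no earlier exact method for a general $g$ with more than one constraint.

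Several classical ideas enter the proofs. For a fixed threshold, our curves are the densities of the principal partition [8]. The level-set argument is the usual one for separable submodular problems [2]. Drawing exact conclusions from approximate solutions follows Tardos [22], and the weight update is in the style of [15].

### Outline

Sections 2 and 3 fix the notation and describe the norms. Section 4 states the results, and Section 5 works through an example. The proofs of the results in Section 4 are in the appendix.

## 2 Preliminaries

Let $X_j\in\mathbb R^{n_j\times n_j'}$ with $n_j\le n_j'$, and put $n:=\sum_jn_j\ge2$ and $N:=\max_jn_j$. The vector $\sigma(X)$ of all singular values is indexed by $E:=\{(j,i):1\le i\le n_j\}$. We write $E_A$ for the indices with $j\in A$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\chi$ an indicator function, and $\{y>\theta\}:=\{i:y_i>\theta\}$.

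A function is *absolutely symmetric* if it is invariant under signed permutations. A norm $g$ with this property is a *symmetric gauge*, and $g^D$ is its dual. An absolutely symmetric convex function is nondecreasing in the modulus of each argument.

The function $\rho$ is integer valued, nondecreasing and submodular, with $\rho(\emptyset)=0$ and $\rho(\{j\})\ge1$. By [5], the sets $I\subset E$ with $|I\cap E_A|\le\rho(A)$ for all $A$ are the independent sets of a loopless matroid with rank function

$$\operatorname{rk}S=\min_A\big(\rho(A)+|S\setminus E_A|\big).$$

Let $r:=\operatorname{rk}E$. We speak of *separate constraints* if $\rho(A)=\sum_{j\in A}r_j$ with $1\le r_j\le n_j$.

We use exact real arithmetic with square roots, together with two known algorithms.

- The smallest minimizer of a submodular function can be found in strongly polynomial time [21].
- Suppose that a convex set in $\mathbb R^d$ lies in a given ball of radius $R$ and contains a ball of radius $\varepsilon\le R/2$. Vaidya's method [23] finds a point of it with $O(d\log(dR/\varepsilon))$ separation queries and a number of operations polynomial in this bound.

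## 3 Low-Rank Inducing Norms

For $y\in\mathbb R^E_{\ge0}$, define the *truncation* $\tau(y)\in\mathbb R^r_{\ge0}$ by

$$\tau_k(y)>\theta\iff\operatorname{rk}\{y>\theta\}\ge k\qquad(\theta\ge0).\tag{3}$$

For $p=1$ it lists the $r$ largest entries. If $H$ is absolutely symmetric on $\mathbb R^r$, let $H(X)$ be its value at the $r$ largest entries of $\sigma(X)$. On $\mathcal R$, all other entries vanish.

**Lemma 1.** *For every proper, closed, convex and absolutely symmetric $H$,*
$$(H+\chi_{\mathcal R})^*(Y)=H^*\big(\tau(\sigma(Y))\big).$$

*Proof.* Let $y=\sigma(Y)$. A tuple $X$ lies in $\mathcal R$ exactly when the support of $\sigma(X)$ is contained in a basis. By von Neumann's trace inequality, the left side is therefore the maximum of $H^*(y_B)$ over bases $B$. Every basis satisfies $|B\cap\{y>\theta\}|\le\operatorname{rk}\{y>\theta\}$, and the greedy basis gives equality for all $\theta$. Hence the sorted vector $y_B$ is entrywise at most $\tau(y)$, with equality for the greedy basis, as observed by Gale [9]. ∎

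Thus (2) is a norm with dual $g^D(\tau(\sigma(\cdot)))$, where $g$ is regarded as a gauge on $\mathbb R^r$. It equals $\|\cdot\|_g$ on $\mathcal R$, because $\|\cdot\|_g$ is a convex minorant of $\|\cdot\|_g+\chi_{\mathcal R}$. As in [11], a solution of the convexified problem that lies in $\mathcal R$ therefore also solves the rank constrained problem.

## 4 Proximal Mappings

Let $h:\mathbb R^r\to\mathbb R\cup\{\infty\}$ be proper, closed, convex and absolutely symmetric. We consider

$$\underset{Y}{\text{minimize}}\quad h\big(\tau(\sigma(Y))\big)+\tfrac12\|Y-Z\|^2.\tag{4}$$

By Lemma 1, there is a unique solution $Y^\star$. By Moreau's decomposition, $Z-Y^\star$ is the proximal point of $(h^*+\chi_{\mathcal R})^{**}$ at $Z$.

The problem of [12, Theorem 1], written for a general $\rho$, is

$$\underset{Y,w}{\text{minimize}}\quad f(w)+\tfrac\gamma2\|Y-Z\|^2\quad\text{subject to}\quad w\ge g^D\big(\tau(\sigma(Y))\big),$$

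with $f$ proper, closed and convex. If it is solvable, $f$ has a minimizer $w_0$ on $[0,\infty)$. Eliminating $w$ then gives (4) with $h=\gamma^{-1}f(\max\{w_0,g^D\})$. So (4) covers all three tasks of Section 1.

A *reduced problem* is

$$\underset{a\in\mathbb R^r}{\text{minimize}}\quad h(a)+\tfrac12\sum_{k=1}^rw_k(a_k-c_k)^2,\qquad w_k>0.\tag{5}$$

Equivalently, it asks for the point with $\ell(a)\in\partial h(a)$, where the decreasing lines $\ell_k(\theta)=w_k(c_k-\theta)$ act coordinatewise. We access $h$ only through (5).

### 4.1 Search framework

Let $z=\sigma(Z)$ and $\zeta=\tau(z)$. For $\theta,\mu\ge0$ put

$$V(\theta,\mu):=\max_{S\subset E}\Big[\sum_{i\in S}(z_i-\theta)-\mu\operatorname{rk}S\Big].\tag{6}$$

The bracket is supermodular in $S$, so it has a smallest maximizer $S(\theta,\mu)$ and a largest one. In $\mu$, the function $V$ is convex and piecewise affine with integer slopes in $[-r,0]$, and it vanishes for $\mu\ge\sum_iz_i$. Hence there are unique $\psi_1(\theta)\ge\dots\ge\psi_r(\theta)\ge0$ with

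$$V(\theta,\mu)=\sum_{k=1}^r(\psi_k(\theta)-\mu)_+.\tag{7}$$

**Lemma 2.** *Each $\psi_k$ is continuous and vanishes exactly on $[\zeta_k,\infty)$. On $[0,\zeta_k]$ it is piecewise affine, with $n^{O(1)}$ pieces and slopes in $[-n,-1]$. All $\psi_k$ can be computed with $n^{O(1)}$ operations and evaluations of $\rho$.*

The *curve* $\lambda_k$ is the extension of $\psi_k|_{[0,\zeta_k]}$ to $\mathbb R$ with slope $-1$. Theorem 1 and its proof hold for any other continuous piecewise affine extension with slopes at most $-1$.

**Theorem 1.** *There is a unique $a^\star\in\mathbb R^r$ with*

$$\mu^\star:=\big(\lambda_1(a_1^\star),\dots,\lambda_r(a_r^\star)\big)\in\partial h(a^\star).\tag{8}$$

*With $a^\star_{r+1}:=0$ and $\max\emptyset:=0$, let*

$$y_i^\star:=\min\Big\{z_i,\ \max\big\{a^\star_k:\ a^\star_k>a^\star_{k+1},\ i\in S(a^\star_{k+1},\mu^\star_k)\big\}\Big\}.\tag{9}$$

*Then $\tau(y^\star)=a^\star$, and $Y^\star$ is obtained by replacing $z$ with $y^\star$ in the SVDs of $Z_1,\dots,Z_p$.*

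A *cell* is a product $C$ of nondegenerate closed intervals on which $\lambda$ agrees with an affine map $\ell^C$. Let $a^C$ solve the reduced problem for $\ell^C$. If $a^\star\in C$, then $a^C=a^\star$, so it remains to find the right cell.

We search through *lists* of intervals, ordered from left to right. Choosing one interval from each list gives a cell. There are two settings.

- For a general $\rho$, each coordinate $k$ has its own list, the pieces of $\lambda_k$. We set $\kappa:=n$ and $d:=r$.
- For separate constraints, we use the curves of Section 4.1.1, and the coordinates of one matrix share a list. We set $\kappa:=N$ and $d:=p$.

In both settings there are $d$ lists, and all slopes lie in $[-\kappa,-1]$.

**Algorithm 1** (simultaneous search for $a^\star$). Give every interval weight one, and repeat the following round.

1. In each list pick a *pivot* with at most half of the list's weight strictly on either side. Let $C$ be the resulting cell.
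2. Compute $a^C$ and $\delta:=\operatorname{dist}(a^C,C)$. If $\delta=0$, return $a^C$.
3. Compute $\hat a$ with $\|\hat a-a^\star\|\le\delta/(4\kappa)$ by Lemma A.5.
4. Let $v$ be $\hat a$ minus its projection onto $C$, and let $q_k:=v_k^2/\|v\|^2$.
5. Multiply the weight of each interval $I$ by $1+\frac12\sum_kq_k\xi_k(I)$, where $k$ runs over the coordinates of its list. Here $\xi_k(I)=1$ if $I$ lies strictly on the side of the pivot given by the sign of $v_k$, and $\xi_k(I)=-1$ otherwise.

**Theorem 2.** *Given the SVDs, $Y^\star$ can be computed exactly with $n^{O(1)}$ operations and evaluations of $\rho$, and with the following number of reduced problems:*

*I. $O(r\min\{r,\sqrt n\}\log^2n)$ for every $\rho$;*

*II. $O(p\min\{p,\sqrt N\}\log^2N)$ for separate constraints with $N\ge2$;*

*III. at most $\lfloor\log_2n\rfloor+1$ for $p=1$, each being one of the $(t,s)$-problems of [12].*

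The constants are absolute. No smoothness of $h$, gap between singular values or strict complementarity is assumed.

#### 4.1.1 Separate rank constraints

Here the curves are explicit. Fix a matrix $j$ and suppress its index, so that $z_1\ge\dots\ge z_n$ and the bound is $r$. For $m\ge0$ let $u_k(m):=\max\{z_k,\beta\}$, $k\le r$, where $\beta\ge z_r$ solves $\sum_{k\le r}(\beta-z_k)_+=m$. Put

$$M(\theta):=\sum_{i>r}(z_i-\theta)_+,\qquad\lambda_k(\theta):=u_k(M(\theta))-\theta.\tag{10}$$

**Proposition 1.** *For separate constraints the following hold.*

*i. Theorem 1 is valid with the concatenated curves (10), where (9) and the truncation are applied to each matrix by itself.*

*ii. For matrix $j$, the real line splits into a list of at most $n_j$ closed intervals $I$. Each has a pair $(t,s)$ such that, on $C(I):=[\inf I,\infty)^{r-t}\times I^t$,*

$$\lambda_k(a_k)=\begin{cases}z_k-a_k,&k\le r-t,\\ \frac1t\big(\sum_{i=r-t+1}^{r+s}z_i-(t+s)a_k\big),&k>r-t.\end{cases}\tag{11}$$

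*iii. Let $\theta_j^\star:=a^\star_{j,r_j}$. If $a^\star_{jk}$ lies strictly left (right) of the $k$-th factor of $C(I)$, then $\theta^\star_j$ lies strictly left (right) of $I$.*

*iv. With $u$ and $M$ applied to each matrix, $a^\star=\operatorname{prox}_h(u(M(\theta^\star)))$.*

By symmetry and uniqueness, the reduced problem for (11) ties its last $t$ variables. For $p=1$ it is thus the $(t,s)$-problem of [12].

#### 4.1.2 Low-rank inducing Frobenius and spectral norms

**Proposition 2.** *If $h$ is a function of $\|a\|_2$ or of $\|a\|_1$, then $O(\log n)$ reduced problems suffice for every $\rho$.*

### 4.2 Computational Complexity

The total cost consists of the SVDs, the construction of the curves, the search and the evaluation of (9). For separate constraints, the lists are obtained in $O(n)$ operations by merging the breakpoints of $M$ and $u$. Only Step 2 of Algorithm 1 uses unequal weights in (5). All other reduced problems are ordinary proximal mappings of multiples of $h$.

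The next result limits every method of this kind.

**Theorem 3.** *Let $p\ge1$ and $N\ge2$, and consider separate constraints with $n_j=N$ and $r_j=1$. There is a $Z$ for which every deterministic method that accesses $h$ only through (5), with arbitrary $w$ and $c$, needs at least $p\lceil\log_3N\rceil$ reduced problems in the worst case to find $Y^\star$. This holds within the class $h=f(g^D)$, and for $p\ge2$ even with $f=\frac12(\cdot)^2$.*

Hence part II of Theorem 2 has optimal order for fixed $N$, and part III has optimal order in $n$. Proposition 2 cannot extend to all gauges.

## 5 Case Study: A Shared Rank Budget

Take three matrices, each of rank at most one, with total rank at most two. Let the singular values of $Z$ be $(4,3)$, $(5)$ and $(1)$. With $W_j:=\sum_i(z_{ji}-\theta)_+$, equation (7) gives $\psi_1+\psi_2=\sum_jW_j$ and $\psi_1=\max\{\max_jW_j,\frac12\sum_jW_j\}$. The curves are:

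| $\theta$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ |
|---|---|---|---|---|---|
| $\psi_1$ | $7-2\theta$ | $7-2\theta$ | $5-\theta$ | $5-\theta$ | $5-\theta$ |
| $\psi_2$ | $6-2\theta$ | $5-\theta$ | $7-2\theta$ | $4-\theta$ | $0$ |

This table serves for every $h$. For the proximal mapping of $2\|\cdot\|_{\ell_\infty,\rho*}$, let $h$ be the indicator of $\|a\|_1\le2$. Then (8) holds with $a^\star=(\frac54,\frac34)$ and $\mu^\star=(\frac92,\frac92)$. The two sets in (9) are $E_{\{1\}}$ and $E$, so $y^\star=(\frac54,\frac54;\frac34;\frac34)$. The proximal point has singular values $(\frac{11}4,\frac74)$, $(\frac{17}4)$ and $(\frac14)$.

The largest and the smallest singular value of $Z$ are tied in $y^\star$, below the other two. No pair $(t,s)$ in the sorted order describes such a solution.

## 6 Conclusion

The reduction of Grussler and Giselsson extends to all polymatroid rank constraints and remains exact, with a polynomial number of reduced problems. The count has optimal order for one constraint and for separately constrained matrices of bounded size. For general separate constraints, a factor $\min\{p,\sqrt N\}\log N$ remains between our upper and lower bounds. The cost of the SVDs is unchanged.

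## A Appendix

We freely use that $\partial h$ is monotone and that $\operatorname{prox}_h$ is firmly nonexpansive [4].

### A.1 Level Sets

From (7), for $0\le k\le r$,

$$\sum_{l\le k}\psi_l(\theta)=\min_{\mu\ge0}\big[V(\theta,\mu)+k\mu\big].\tag{12}$$

**Lemma A.1.** *Let $\theta,\mu\ge0$.*

*i. If $\theta'\ge\theta$ and $\mu'\ge\mu$, then $S(\theta',\mu')\subset S(\theta,\mu)\subset\{z>\theta\}$.*

*ii. $\operatorname{rk}S(\theta,\mu)=\#\{k:\psi_k(\theta)>\mu\}$. For $\mu>0$, the largest maximizer in (6) has rank $\#\{k:\psi_k(\theta)\ge\mu\}$.*

*iii. $\sum_{i\in S}(z_i-\theta)\le\sum_{k\le\operatorname{rk}S}\psi_k(\theta)$ for all $S$, with equality for $S=S(\theta,\mu)$.*

*Proof.* Item i is the standard monotonicity argument [10]. Let $G,G'$ be the brackets in (6) for the two parameter pairs, with smallest maximizers $S,S'$. Then
$$G'(S')-G'(S\cap S')\le G(S')-G(S\cap S')\le G(S\cup S')-G(S)\le0.$$
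So $S\cap S'$ maximizes $G'$, and $S'\subset S$. The second inclusion follows from $S(\theta,0)=\{z>\theta\}$.

Item ii follows by comparing the right and left derivatives of (6) and (7) in $\mu$.

For Item iii, note that $\sum_{i\in S}(z_i-\theta)\le V(\theta,\mu')+\mu'\operatorname{rk}S$ for all $\mu'\ge0$, with equality when $S$ is a maximizer at $\mu'$. Now apply (12). ∎

*Proof of Lemma 2.* Since $V$ is $n$-Lipschitz in $\theta$, (12) shows that $\psi_k$ is continuous. Lemma A.1.ii with $\mu=0$ and (3) give $\psi_k(\theta)>0\iff\theta<\zeta_k$.

Let $\theta<\zeta_k$, and let $S\subset S'$ be the smallest and largest maximizers at $\mu=\psi_k(\theta)$. Then $\operatorname{rk}S<k\le\operatorname{rk}S'$, and equating their values gives
$$\psi_k(\theta)=\frac{\sum_{i\in S'\setminus S}(z_i-\theta)}{\operatorname{rk}S'-\operatorname{rk}S}.$$
This line has slope in $[-n,-1]$. A maximizer has the largest sum of $z_i$ among the sets of its cardinality and rank. The line is therefore determined by four integers in $[0,n]$. A continuous function whose graph lies in $(n+1)^4$ lines can change line only at their intersections, which bounds the number of pieces.

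We compute $V$ on $[0,\max_i z_i]\times[0,\sum_iz_i]$ by the method of [6] in two parameters. Let $\tilde V\le V$ be the maximum over the sets found so far, starting with $\emptyset$. Evaluate $V$ by submodular minimization at the vertices of the polygons on which $\tilde V$ is affine. If the values agree everywhere, convexity gives $V=\tilde V$. Otherwise, add a maximizer at a vertex where they differ. Its pair $(|S|,\operatorname{rk}S)$ is new, so this happens at most $(n+1)^2$ times. The $\psi_k$ are then read from this planar subdivision through (7). ∎

Define the strongly convex function
$$\Phi(a):=\tfrac12\|z\|^2-\sum_k\int_0^{a_k}\lambda_k(\theta)\,d\theta.$$
Call $a$ *admissible* if $a_1\ge\dots\ge a_r\ge0$ and $\lambda_1(a_1)\ge\dots\ge\lambda_r(a_r)\ge0$.

**Lemma A.2.** *If $0\le y\le z$, then $\frac12\|y-z\|^2\ge\Phi(\tau(y))$. If $a$ is admissible and $y$ is built from $a$ and $\mu=\lambda(a)$ by (9), then $\tau(y)=a$ and equality holds.*

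*Proof.* We have $\tau(y)\le\zeta$. By Lemma A.1.iii and (3),

$$\begin{aligned}\tfrac12\|z\|^2-\tfrac12\|y-z\|^2&=\int_0^\infty\sum_{i\in\{y>\theta\}}(z_i-\theta)\,d\theta\\&\le\int_0^\infty\sum_{k\le\operatorname{rk}\{y>\theta\}}\psi_k(\theta)\,d\theta=\sum_k\int_0^{\tau_k(y)}\lambda_k(\theta)\,d\theta.\end{aligned}\tag{13}$$

Now let $a$ be admissible, so that $a\le\zeta$. For each $k$ with $a_k>a_{k+1}$, put $S_k:=S(a_{k+1},\mu_k)$. These sets increase with $k$ by Lemma A.1.i.

For $\theta\in[a_{k+1},a_k)$ we have $\psi_k(\theta)>\mu_k$. If $k<r$, we also have $\psi_{k+1}(\theta)\le\mu_{k+1}\le\mu_k$. Hence $S(\theta,\mu_k)$ has rank $k$ throughout this interval, and so does $S_k$.

By Lemma A.1.i, $S(\theta,\mu_k)\subset S_k\cap\{z>\theta\}$. Equality holds, since adding a missing element would keep the rank and increase the bracket in (6). As the $S_k$ are nested, (9) gives
$$\{y>\theta\}=S_k\cap\{z>\theta\}=S(\theta,\mu_k).$$
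For $\theta\ge a_1$ the level set is empty. Thus $\tau(y)=a$ by (3), and (13) is an equality by Lemma A.1.iii. ∎

**Lemma A.3.** *Inclusion (8) has a unique solution, and it is admissible.*

*Proof.* The inclusion characterizes the unique minimizer $a$ of $h+\Phi$. The curve $\lambda_k$ is positive left of $\zeta_k$ and negative right of it. Clipping $a_k$ to $[0,\zeta_k]$ therefore increases neither term. Hence $0\le a\le\zeta$ and $\mu:=\lambda(a)\ge0$.

If $a_k<a_{k+1}$, swapping the two preserves $h$ and changes $\Phi$ by $-\int_{a_k}^{a_{k+1}}(\psi_k-\psi_{k+1})\le0$. This contradicts uniqueness.

If $a_k=a_{k+1}$, then $\mu_k\ge\mu_{k+1}$ because $\psi_k\ge\psi_{k+1}$. If $a_k>a_{k+1}$, the subgradient inequality at the swapped point gives $(\mu_k-\mu_{k+1})(a_k-a_{k+1})\ge0$. ∎

### A.2 Proof to Theorem 1

For any $Y$, let $y:=\min\{\sigma(Y),z\}$ entrywise. Von Neumann's inequality gives $\|Y-Z\|\ge\|y-z\|$, and $\tau(\sigma(Y))\ge\tau(y)$. By Lemma A.2, the cost of $Y$ in (4) is at least
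$$(h+\Phi)(\tau(y))\ge(h+\Phi)(a^\star).$$
Permutations within a matrix preserve $\operatorname{rk}$, and hence $\tau$. By Lemmas A.2 and A.3, the tuple described in the theorem attains this bound. ∎

### A.3 Proof to Proposition 1

*Item i.* For one matrix, $\operatorname{rk}S=\min\{|S|,r\}$. Let $0\le\theta\le z_r$, $u=u(M(\theta))$ and $\alpha=\theta+\mu$. Then
$$V(\theta,\mu)=\max\Big\{\sum_{k\le r}(z_k-\alpha)_+,\ \sum_{k\le r}(u_k-\alpha)\Big\}=\sum_{k\le r}(u_k-\alpha)_+.$$
Indeed, both terms are at most the right side. The first attains it for $\alpha\ge u_r$, and the second for $\alpha\le u_r$. For $\theta>z_r$ we have $M(\theta)=0$ and $\psi_k(\theta)=(z_k-\theta)_+$. So (10) extends $\psi_k|_{[0,\zeta_k]}$.

For separate constraints, $\tau(y)$ is a permutation of the concatenated truncations of the single matrices. The proof of Lemma A.3 shows that each matrix's part of $a^\star$ is admissible. Summing Lemma A.2 over the matrices, the argument of Section A.2 applies unchanged.

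*Item ii.* The integers $s=\#\{i>r:z_i>\theta\}$ and $t=\#\{k\le r:z_k\le u_r(M(\theta))\}$ are nonincreasing in $\theta$, and $1\le t+s\le n_j$. So the pair is constant on each of at most $n_j$ intervals. Keep the closures of the nondegenerate ones. On each of them, solving for $\beta$ gives (11). For $k\le r-t$, the identity $u_k(M(\theta))=z_k$ persists for all larger $\theta$.

*Item iii.* If $a_k^\star<\inf I$, then $\theta^\star\le a^\star_k<\inf I$. If $k>r-t$ and $a^\star_k>b:=\sup I$, admissibility gives
$$\lambda_r(\theta^\star)\le\lambda_k(a^\star_k)<\lambda_k(b)=\lambda_r(b),$$
so $\theta^\star>b$.

*Item iv.* By (8), $a^\star=\operatorname{prox}_h(a^\star+\lambda(a^\star))$. It thus suffices to show $u_k(M(a_k^\star))=u_k(M(\theta^\star))$. If the right side is $z_k$, this follows from $a^\star_k\ge\theta^\star$. Otherwise $\lambda_k(\theta^\star)=\lambda_r(\theta^\star)\le\lambda_k(a_k^\star)$, which forces $a^\star_k=\theta^\star$. ∎

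### A.4 Search Rules

The first lemma shows that one reduced problem reveals the distance from a cell to $a^\star$ up to a factor $\kappa$, however small that distance is.

**Lemma A.4.** *Let $\delta=\operatorname{dist}(a^C,C)$ and $\delta^\star=\operatorname{dist}(a^\star,C)$. Then*
$$\|a^C-a^\star\|\le(\kappa-1)\min\{\delta,\delta^\star\}.$$
*In particular $\delta\le\kappa\delta^\star$, and $\delta=0$ implies $a^C=a^\star$.*

*Proof.* Let $\varphi$ act coordinatewise with slopes at most $-1$. If $\varphi(a')\in\partial h(a')$ and $\mu\in\partial h(a)$, then
$$0\le\langle\mu-\varphi(a'),a-a'\rangle\le\langle\mu-\varphi(a),a-a'\rangle-\|a-a'\|^2.$$
Hence $\|a-a'\|\le\|\mu-\varphi(a)\|$. Apply this with $(\varphi,a',a)=(\ell^C,a^C,a^\star)$ and with $(\lambda,a^\star,a^C)$. In both cases, use $\|\lambda(x)-\ell^C(x)\|\le(\kappa-1)\operatorname{dist}(x,C)$. ∎

**Lemma A.5.** *Step 3 of Algorithm 1 can be carried out with $O(\min\{d,\sqrt\kappa\}\log\kappa)$ reduced problems.*

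*Proof.* By Lemma A.4, $\|a^C-a^\star\|\le\kappa\delta$. We must improve this bound by the factor $4\kappa^2$.

*Case $d>\sqrt\kappa$.* We use Peaceman–Rachford splitting [14]. Let $w=\sqrt\kappa$ and $A_\pm(x):=wx\pm\lambda(x)$. Given $x$, one reduced problem yields $a$ and $\mu\in\partial h(a)$ with $wa+\mu=A_+(x)$. Define $x^+$ coordinatewise by $A_-(x^+)=wa-\mu$. Monotonicity of $\partial h$ and the slope bounds give
$$\|A_-(x^+)-A_-(a^\star)\|\le\|A_+(x)-A_+(a^\star)\|\le\frac{w-1}{w+1}\|A_-(x)-A_-(a^\star)\|.$$
The slopes of $A_-$ lie in $[w+1,w+\kappa]$, so $O(\sqrt\kappa\log\kappa)$ steps from $a^C$ suffice.

*Case $d\le\sqrt\kappa$.* We use cutting planes for contractions, as in [7]. Let $T$ be a $(1-1/\kappa)$-contraction of $\mathbb R^d$ whose fixed point $x^\star$ lies in a known ball of radius $R\ge\varepsilon$. For $e:=T(x)-x$ we have
$$\|x-x^\star\|\le\kappa\|e\|\qquad\text{and}\qquad\langle e,x^\star-x\rangle\ge\tfrac12\|e\|^2.$$
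If $\|e\|\le\varepsilon/\kappa$, then $x$ is within $\varepsilon$ of $x^\star$. Otherwise $e$ strictly separates $x$ from the ball of radius $\varepsilon/(2\kappa)$ about $x^\star$. Vaidya's method thus reaches the first alternative within $O(d\log(d\kappa R/\varepsilon))$ evaluations of $T$. This is $O(d\log\kappa)$ when $R/\varepsilon=\kappa^{O(1)}$. It remains to provide $T$.

For a general $\rho$, take $T(x):=\operatorname{prox}_{h/\kappa}(x+\lambda(x)/\kappa)$, whose fixed point is $a^\star$.

For separate constraints and $m\in\mathbb R^p_{\ge0}$, let $a=\operatorname{prox}_h(u(m))$ and $P_j(m):=a_{j,r_j}$. By swapping and uniqueness, $\operatorname{prox}_h$ preserves weak inequalities between coordinates. Hence $a_{jk}\ge P_j(m)$, with equality whenever $u_{jk}=u_{j,r_j}$.

Let primes refer to a second point $m'$, and suppose $m_j\ge m'_j$. The differences $u_{jk}-u'_{jk}$ are nonnegative, sum to $m_j-m_j'$, and are positive only where $u_{jk}=u_{j,r_j}$. Therefore
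$$\sum_k(u_{jk}-u'_{jk})(a_{jk}-a'_{jk})\le(m_j-m'_j)(P_j-P'_j).$$
By symmetry this also holds for $m_j\le m_j'$. Summing over $j$ gives

$$\|P-P'\|^2\le\|a-a'\|^2\le\langle u-u',a-a'\rangle\le\langle m-m',P-P'\rangle.\tag{14}$$

So $m\mapsto m-P(m)$ is nonexpansive.

Define $J_j:\mathbb R\to\mathbb R$ by $J_j(M_j(\theta)-\theta)=M_j(\theta)$. Its slopes are $s/(s+1)\le1-1/N$. Thus $T(m):=J(m_+-P(m_+))$ is a $(1-1/N)$-contraction of $\mathbb R^p$. By Proposition 1.iv, its fixed point is $m^\star=M(\theta^\star)$.

The point $(M_j(a^C_{j,r_j}))_j$ is within $\kappa^2\delta$ of $m^\star$. From $\hat m$ within $\delta/(4\kappa)$ of $m^\star$, take $\hat a:=\operatorname{prox}_h(u(\hat m_+))$. It has the required accuracy because $u$ is nonexpansive. ∎

**Lemma A.6.** *If the lists have lengths $L_1,\dots,L_d$, Algorithm 1 returns $a^\star$ within $1+8\sum_j\ln L_j$ rounds.*

*Proof.* The output is correct by Lemma A.4. By the choice of the pivot, the weighted sum of $\xi_k(I)$ over a list is nonpositive. So the total weight of list $j$ never exceeds $L_j$, and all weights stay positive.

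In each list fix an interval $I_j^\star$ that contains the target. The target is $a_j^\star$ for a general $\rho$, and $\theta_j^\star$ for separate constraints.

Consider a round with $\delta>0$. By Lemma A.4, $\delta^\star>0$ and $\|\hat a-a^\star\|\le\delta^\star/4$, so $\|v\|\ge3\delta^\star/4$. Call a coordinate $k$ of list $j$ *wrong* if $v_k\ne0$ and $\xi_k(I_j^\star)=-1$. Then $a_k^\star$ does not lie strictly beyond the $k$-th factor of $C$ in the direction of $v_k$. For separate constraints this uses Proposition 1.iii. Hence $|v_k|\le|\hat a_k-a_k^\star|$, and the $q_k$ of the wrong coordinates sum to at most $1/9$.

Let $1+x_j$ be the factor applied to $I_j^\star$. Then $\sum_j|x_j|\le\frac12$ and $\sum_jx_j\ge\frac7{18}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\sum_j\ln(1+x_j)\ge\tfrac7{18}-\tfrac14>\tfrac18.$$
The product of the weights of the $I^\star_j$ starts at one and never exceeds $\prod_jL_j$. This proves the bound. ∎

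### A.5 Proof to Theorem 2

By Theorem 1 and Proposition 1.i, it suffices to find $a^\star$. Lemma A.6 bounds the number of rounds by $O(r\log n)$ in part I, using Lemma 2, and by $O(p\log N)$ in part II, using Proposition 1.ii. Multiplying by the bound of Lemma A.5 proves both parts. All remaining work, including (9), is polynomial in $n$.

For part III, let $p=1$. By (14), $P$ is nondecreasing. Hence $D(\theta):=\theta-P(M(\theta))$ is strictly increasing, and its zero is $\theta^\star$.

For an interval $I$ of the list, let $u^I$ be the affine extension to $\mathbb R$ of $u\circ M|_I$, and put
$$D_I(\theta):=\theta-[\operatorname{prox}_h(u^I(\theta))]_r.$$
Only the last $t$ entries of $u^I$ vary, and they are equal and nonincreasing in $\theta$. The last $t$ entries of the proximal point are then equal too, and they are nonincreasing because $\operatorname{prox}_h$ is monotone. So $D_I$ is strictly increasing, and it agrees with $D$ on $I$.

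For $C=C(I)$, let $\theta^I$ be the common value of the last $t$ entries of $a^C$. By (11), $a^C+\ell^C(a^C)=u^I(\theta^I)$, so $D_I(\theta^I)=0$. Comparing signs at the endpoints of $I$ shows that $\theta^I$ lies left of, inside or right of $I$ exactly when $\theta^\star$ does. In the middle case $\theta^I=\theta^\star$, and $a^C=a^\star$ by Proposition 1.iv. A binary search with this three-way test over at most $n$ intervals takes at most $\lfloor\log_2n\rfloor+1$ trials. ∎

### A.6 Proof to Proposition 2

Let $\varphi$ be a family of continuous curves with slopes at most $-1$ and $\varphi(0)\ge0$. For $\nu\ge0$ define $a^\varphi(\nu)$ by $\varphi_k(a_k)=\nu a_k$ in the $\ell_2$ case, and by $a_k=(\varphi_k^{-1}(\nu))_+$ in the $\ell_1$ case. Put $a^\varphi(\infty)=0$. Every coordinate of this path is continuous and nonincreasing.

Suppose $\varphi(a)\in\partial h(a)$. Clipping as in Lemma A.3 gives $a\ge0$ and $\varphi(a)\ge0$. Moreover, $a$ maximizes $\langle\varphi(a),\cdot\rangle$ over the norm ball through $a$. The equality case of Hölder's inequality puts $a$ on the path $a^\varphi$. In particular, $a^\star=a^\lambda(\nu^\star)$ for some $\nu^\star$.

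By Lemma 2, $[0,\infty]$ splits into $n^{O(1)}$ intervals, on each of which $a^\lambda$ stays in one cell. Take one of them, with cell $C$ and a point $\bar a=a^\lambda(\bar\nu)$. Since $\ell^C(\bar a)=\lambda(\bar a)\ge0$, we have $\ell^C(0)\ge0$ and $\bar a=a^{\ell^C}(\bar\nu)$. So $a^C$ and $\bar a$ are comparable entrywise.

If $a^C\in C$, we are done. Otherwise $a^\star\notin C$, so $\nu^\star$ lies outside the interval. Suppose $a^C\ge\bar a$. If $\nu^\star\ge\bar\nu$, then $a^\star\le\bar a\le a^C$ and $\ell^C(a^C)\le\lambda(\bar a)\le\lambda(a^\star)$. As $a^C\ne\bar a$, this gives
$$\langle\ell^C(a^C)-\lambda(a^\star),a^C-a^\star\rangle<0,$$
contradicting monotonicity. Hence $\nu^\star<\bar\nu$. Likewise, $a^C\le\bar a$ implies $\nu^\star>\bar\nu$. A binary search over the intervals finishes the proof. ∎

### A.7 Proof to Theorem 3

Let $K=\lceil\log_3N\rceil$, so that $3^{K-1}\le N-1$, and let $L=pK$. Put $\varepsilon_l:=\varepsilon_{l-1}^5$, with $\varepsilon_0>0$ sufficiently small in terms of $p$ and $N$. Implied constants depend only on $p$ and $N$. We first treat $p\ge2$.

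*The data.* Let $b^0:=(1,2,\dots,p)$ and $j(l):=\lceil l/K\rceil$. For choices $\xi_l\in\{-1,0,1\}$, put
$$b^l:=b^{l-1}+\xi_l\varepsilon_le_{j(l)},\qquad l=1,\dots,L,$$
where $e_j$ is the $j$-th unit vector. The singular values of $Z_j$ are $2j$, the $3^{K-1}$ possible values of $b_j^{jK-1}$, and zeros. By (10),
$$\lambda_j(\theta)=2j-\theta+\sum_{i>1}(z_{ji}-\theta)_+.$$
Thus $\lambda(b^0)=b^0+O(\varepsilon_1)$. For all choices, the slope of the convex function $\lambda_{j(l)}$ jumps by at least one at $b^{l-1}_{j(l)}$.

*The functions.* Start with $h_0=\frac12\|\cdot\|^2$. We construct absolutely symmetric, 2-homogeneous functions $h_l$, depending on $\xi_1,\dots,\xi_l$, with
$$\nabla h_l(b^l)=\lambda(b^l)\qquad\text{and}\qquad\tfrac12I\preceq\nabla^2h_l\preceq2I\ \text{ off the origin}.$$
Such a function is half the square of a symmetric gauge, and its solution of (8) is $b^l$.

By induction, $v:=\lambda(b^l)-\nabla h_{l-1}(b^l)=O(\varepsilon_l)$. Choose a quadratic form $Q$ with coefficients $O(\varepsilon_l)$ and $\nabla Q(b^l)=v$. Let $\omega$ be a fixed smooth function that is supported in the unit ball and equals one near zero. With $\bar x:=x/\|x\|$, put
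$$B(x):=Q(x)\,\omega\big((\bar x-\bar b^l)/\varepsilon_{l-1}^2\big),\qquad h_l:=h_{l-1}+\sum_\Pi B\circ\Pi,$$
where $\Pi$ runs over the signed permutations. Since $b^0$ has distinct positive entries, the supports of the summands meet only at zero. This gives the gradient condition. The Hessian bounds follow from $\nabla^2B=O(\varepsilon_l/\varepsilon_{l-1}^4)=O(\varepsilon_{l-1})$.

Let $\eta:=\varepsilon_l^{3/2}$. Call $x$ *safe at level $l$* if $x=0$, or if $\bar x$ is farther than $\eta$ from every $\Pi\bar b^l$. All later modifications concern directions within $O(\varepsilon_l^2)$ of these points. They therefore leave the gradient at a safe point unchanged.

*The adversary.* Suppose that $\xi_1,\dots,\xi_{l-1}$ are fixed and that the $l$-th reduced problem has lines $\ell$. For the three values $\xi$ of $\xi_l$, write $b^{(\xi)}$ and $h^{(\xi)}$ for $b^l$ and $h_l$, and $x^{(\xi)}$ for the solution of that problem. We claim that some $x^{(\xi)}$ is safe.

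Otherwise, $x^{(\xi)}=s_\xi\Pi_\xi(b^{(\xi)}+O(\eta))$ with $s_\xi>0$ for all three $\xi$. Strong convexity gives
$$\|x^{(\xi)}-x^{(0)}\|\le2\|\nabla h^{(\xi)}(x^{(0)})-\nabla h^{(0)}(x^{(0)})\|=O(\varepsilon_{l-1})\|x^{(0)}\|,$$
so the $\Pi_\xi$ equal a common $\Pi$. The map $\Pi^{-1}\circ\ell\circ\Pi$ again consists of decreasing lines, so we may assume that $\Pi$ is the identity. By homogeneity,
$$x^{(\xi)}=s_\xi\big(b^{(\xi)}+O(\eta)\big),\qquad\ell(x^{(\xi)})=s_\xi\big(\lambda(b^{(\xi)})+O(\eta)\big).$$

Let $j=j(l)$ and take $i\ne j$. The numbers $b^{(\xi)}_i$ and $\lambda_i(b_i^{(\xi)})$ are at least $\frac12$ and do not depend on $\xi$. Since $\ell_i$ is decreasing, this forces $s_\xi/s_0=1+O(\eta)$. Consequently, the three points
$$\big(b_j^{l-1}+\xi\varepsilon_l,\ \lambda_j(b_j^{l-1}+\xi\varepsilon_l)\big)$$
lie within $O(\eta)$ of one line, the graph of $\ell_j$ scaled by $1/s_0$. Their triangle has diameter $O(\varepsilon_l)$, and hence area $O(\varepsilon_l^{5/2})$. The jump in slope makes its area at least $\varepsilon_l^2/2$. This contradiction proves the claim.

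The adversary chooses a $\xi_l$ with a safe solution and returns that solution. It remains correct for all later choices. If the method stops after fewer than $L$ problems, fix the remaining choices up to $\xi_{L-1}$ arbitrarily. The three functions $h_L$ agree with all answers but have different $a^\star=b^L$, and hence different $Y^\star$. So the method fails for at least one of them.

*The case $p=1$.* Use $B(x):=v\,(x-b^l)\,\omega((x-b^l)/\varepsilon_{l-1}^2)$, and call $x$ safe if $\big||x|-b^l\big|>\eta$. Then $h_l$ is even and strongly convex, so it has the form $f(|\cdot|)$. The argument above applies with $s_\xi=1$, which makes homogeneity and the second coordinate unnecessary. ∎
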